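\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\N}{\mathscr{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title[Leader-Follower dynamics]{Leader-Follower dynamics with asynchronous leaders and non-summable influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Leader-Follower model, Li proved that a leader group reaches its target if, infinitely often, all its members simultaneously give the target a weight bounded away from zero. Li also proved that $n$ followers with a common confidence threshold and an undirected, eventually constant social graph converge if their degrees toward the leaders are summable in time. We weaken both conditions.

For leaders, we give a series test valid on arbitrary directed graphs, with a nearly matching converse when the nonzero target weights are bounded away from zero. On undirected social graphs with arbitrary thresholds, we give a necessary and sufficient condition. Both converses assume target weights below one. For followers as above, we show that their interaction graph eventually becomes constant if the total degree of each follower has upper limit below $1/(2000n^3)$. Their opinions then converge from every initial state, provided that the leader groups with non-summable influence reach well-separated targets. The order $n^{-3}$ is optimal for this convergence. On the line, separation is unnecessary if the followers' degrees are constant and equally small, the whole social graph is eventually constant, and the target weights are bounded away from zero.
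\end{abstract}

\maketitle

\section{Introduction}
Zhao, Kou, Peng and Chen \cite{zhao} added two groups of leaders, each with a target opinion, to the scalar Hegselmann-Krause model and simulated the resulting system. We work with the extension due to Li \cite{li}. A finite population consists of leader groups $L_1,\ldots,L_m$ with targets $g_1,\ldots,g_m\in\mathbb{R}^d$ and a follower group $F$. Individual $i$ has an opinion $x_i(t)\in\mathbb{R}^d$ and a confidence threshold $\epsilon_i>0$. The social graph $G(t)$, with edge set $E(t)$, may be directed and contains all loops. For a group $S$, put
$$\N_i^S(t)=\{j\in S:(i,j)\in E(t),\ \norm{x_i(t)-x_j(t)}\le\epsilon_i\},$$
where the norm is Euclidean, and let $\bar x_i^S(t)$ be the mean opinion in $\N_i^S(t)$. The \emph{profile} on $S$ joins each $i\in S$ to the members of $\N_i^S(t)$. A leader group $L$ with target $g$ evolves by
\begin{equation}\label{leader}
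x_i(t+1)=\alpha_i(t)\bar x_i^L(t)+(1-\alpha_i(t))g,\qquad i\in L,
\end{equation}
and the followers by
\begin{equation}\label{follower}
x_i(t+1)=(1-\beta_i(t))\bar x_i^F(t)+\sum_{k=1}^m\beta_i^k(t)\bar x_i^{L_k}(t),\qquad i\in F.
\end{equation}
The \emph{degrees} $\alpha_i(t)$, $\beta_i^k(t)$ and $\beta_i(t)=\sum_k\beta_i^k(t)$ lie in $[0,1]$, and $\beta_i^k(t)$ vanishes when $\N_i^{L_k}(t)$ is empty. The followers have \emph{constant degrees} $b_i^k$ if $\beta_i^k(t)=b_i^k$ whenever that set is nonempty. The model of \cite{zhao} has $d=1$, $m=2$, a complete social graph and constant degrees. A leader group \emph{reaches its target} if all its opinions converge to it. Our sufficient conditions are pathwise, so they also cover random degrees and random initial opinions.

The results we improve are in \cite{li}. By Theorem~1 there, $L$ reaches its target on any graphs if $\liminf_t\max_i\alpha_i(t)<1$. By Theorem~4 there, followers with a common threshold and an undirected, eventually constant social graph converge if $\sum_t\max_{i,k}\beta_i^k(t)<\infty$. The results on non-summable degrees in \cite{li,li2} assume that every follower is already within the confidence threshold of a target.

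A single target is also the subject of the truth seeker model \cite{chazelle,kurz,pcc}. There the treatment of individuals who ignore the target rests on reciprocal interactions, which both directed social graphs and unequal thresholds destroy. Averaging on directed graphs with growing communication intervals is studied in \cite{lorenz2,ops}. Chazelle and Wang \cite{cw} proved convergence in the presence of closed-minded agents, and proved that the profile of the leaderless model on a fixed undirected social graph becomes constant. A closed-minded agent counts as one more neighbor, whereas the degrees in \eqref{follower} do not scale with the number of neighbors, so their energy bound does not cover \eqref{follower}. Finally, Etesami and Touri \cite{et} found a periodic orbit of the leaderless model with unequal thresholds. The common threshold therefore cannot simply be dropped from our stability theorems for followers.

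\section{Main results}
We first remove the requirement that leaders act simultaneously. Let $w=(w_i(t))_{i\in S,t\ge0}$ take values in $[0,1]$. For $\theta\in[0,1)$ and $t\le s$, let $R_\theta(t,s)$ count the $i\in S$ such that $w_i(u)\le\theta$ for all $u\in[t,s]$. Define
$$\pi_t(\theta)=\prod_{s\ge t}\frac1{1+R_\theta(t,s)},\qquad \Gamma(w)=\int_0^1\sum_{t\ge0}\pi_t(\theta)\,d\theta.$$

\begin{theorem}\label{T1}
Let $w_i(t)=1-\alpha_i(t)$ for $i\in L$.
\begin{itemize}
\item[(a)] If $\Gamma(w)=\infty$, then $L$ reaches its target for all initial opinions, thresholds and directed social graphs.
\item[(b)] If all $\alpha_i(t)$ are positive and $\sum_t\pi_t(0)^{1-\eta}<\infty$ for some $\eta\in(0,1)$, then, for any thresholds, there are initial opinions and directed social graphs for which $L$ does not reach its target.
\end{itemize}
\end{theorem}

Since $\pi_t(\theta)=1$ for $\theta<\min_iw_i(t)$, we have $\Gamma(w)\ge\sum_t(1-\max_i\alpha_i(t))$. Thus (a) contains \cite[Theorem~1]{li}. If the nonzero $w_i(t)$ are bounded away from zero, the condition in (a) reads $\sum_t\pi_t(0)=\infty$, and only the arbitrarily small exponent $\eta$ separates (a) from (b).

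For example, let $n\ge2$ leaders take turns. At time $t_k$, leader $k\bmod n$ has degree $1/2$, and all other degrees equal $1$. Suppose that $t_{k+1}-t_k=c\ln k+O(1)$ with $c>0$. Then $\pi_{t_k}(0)$ has order $k^{-c\ln(n!)}$, and $\pi_t(0)=(n+1)^{t-t_k}\pi_{t_k}(0)$ for $t_{k-1}<t\le t_k$. So reaching the target is guaranteed exactly when $c\le1/\ln(n!)$, although $\max_i\alpha_i(t)=1$ at all times.

On undirected social graphs timing plays no role, even though unequal thresholds make the profile directed.

\begin{theorem}\label{T2}
Let the social graph on $L$ be undirected at each time, with arbitrary changes over time and arbitrary thresholds. If $\sum_t(1-\alpha_i(t))=\infty$ for every $i\in L$, then $L$ reaches its target from all initial opinions. If all $\alpha_i(t)$ are positive, the converse holds.
\end{theorem}

The same two conditions let the leaders dominate the followers.

\begin{theorem}\label{T3}
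Assume that every leader group reaches its target and that, for some $g\in\mathbb{R}^d$ and every $i\in F$, $\sum_k\beta_i^k(t)g_k/\beta_i(t)\to g$ along the times with $\beta_i(t)>0$. Assume either that $\Gamma((\beta_i)_{i\in F})=\infty$, or that the social graph on $F$ is always undirected and $\sum_t\beta_i(t)=\infty$ for every $i\in F$. Then all followers converge to $g$.
\end{theorem}

Theorem~3 of \cite{li} is stated for constant degrees and lets this weighted mean of targets depend on $i$, but it does not hold in that generality. Take thresholds $1$, a complete social graph, leaders resting at the targets $0$ and $1/2$, and two followers in $[0,1/2]$ with degrees $(1/2,0)$ and $(0,1/2)$. Their limits are $1/8$ and $3/8$, rather than $0$ and $1/2$. Theorem~\ref{T3} contains the case of a common weighted mean.

Our principal result concerns competing leader groups. Call $L_k$ \emph{persistent} if $\sum_t\max_{i\in F}\beta_i^k(t)=\infty$, and put
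$$\beta^*=\limsup_{t\to\infty}\max_{i\in F}\beta_i(t).$$
Theorem~4 of \cite{li} is the case of part (b) below in which no group is persistent, so that $\beta^*=0$.

\begin{theorem}\label{T4}
Let $n=|F|$. Assume that the followers share a threshold $\epsilon$, that the social graph on $F$ is undirected and eventually constant, and that $\beta^*<1/(2000n^3)$. The following hold in every dimension and for all initial opinions.
\begin{itemize}
\item[(a)] The profile on $F$ is eventually constant, and the opinion diameter of each of its components has upper limit at most $3n^3\beta^*\epsilon$.
\item[(b)] Suppose also that all persistent groups reach their targets, and that any two of these targets are equal or more than $(2+3n^3\beta^*)\epsilon$ apart. Then the opinions in each component $C$ converge to a common limit. This limit is $g_k$ whenever $\sum_t\sum_{i\in C}\beta_i^k(t)=\infty$.
\end{itemize}
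\end{theorem}

The constant $2$ in (b) cannot be lowered. If two distinct targets are less than $2\epsilon$ apart, a lone follower with vanishing non-summable degrees can be steered back and forth forever in an interval from which both are visible. The order $n^{-3}$ in (b) is also best possible.

\begin{theorem}\label{T5}
For every $n\ge9$, there is a system on the line with $n$ followers of threshold $1$, a constant undirected social graph, two leaders resting at the targets $\pm3/2$, and $\beta_i(t)\le432/n^3$ for all $i$ and $t$, in which the opinions do not converge.
\end{theorem}

For constant degrees on the line, the targets can be arbitrary.

\begin{theorem}\label{T6}
Let $d=1$ and $n=|F|$. Assume that the followers share a threshold, that the whole social graph is eventually constant and is undirected on $F$, and that $\sup_t\alpha_j(t)<1$ for every leader $j$. If the followers have constant degrees with $\max_i\sum_kb_i^k<1/(2000n^3)$, then all opinions converge, from every initial state.
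\end{theorem}

In particular, the model of \cite{zhao} converges globally when the target weights are positive and the followers have a common threshold and degrees this small. We do not know the optimal degree bound in Theorem~\ref{T4}(a) or Theorem~\ref{T6}, nor whether Theorem~\ref{T6} extends to $d\ge2$.

\section{The leader group model}
The \emph{averaging matrix} of a graph with neighborhoods $N_i\ni i$ has entries $P_{ij}=\one\{j\in N_i\}/|N_i|$. Vector inequalities are coordinatewise. We pass from opinions to scalar averaging inequalities, as in \cite{pcc}. Case (B) of the next lemma is a variant of known results on reciprocal averaging, and its bound on matrix products follows the idea of \cite{lorenz}.

\begin{lemma}\label{scalar}
Let $P_t$ be averaging matrices on a set $S$ of size $n$, and let $u(t)\ge0$ satisfy $u_i(t+1)\le(1-w_i(t))(P_tu(t))_i$ for all large $t$. Then $u(t)\to0$ in each of the following cases:
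\begin{itemize}
\item[(A)] $\Gamma(w)=\infty$;
\item[(B)] all the graphs are undirected and $\sum_tw_i(t)=\infty$ for every $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Both conditions survive a time shift, so let the inequality hold for all $t\ge0$.

(A) Fix $\theta$. Let $A(t,s)$ be the set of $i$ with $w_i(r)>\theta$ for some $r\in[t,s]$. Put $\phi(0)=0$ and
$$p(t,s)=\prod_{r=t}^{s-1}\frac1{1+R_\theta(t,r)},\qquad \phi(s+1)=\sum_{t=0}^sp(t,s)\one_{A(t,s)}.$$
If $i\in A(t,s-1)$, then $(P_s\one_{A(t,s-1)})_i\ge1/(1+R_\theta(t,s-1))$. Hence these $t$ contribute at most $(P_s\phi(s))_i$ to $\phi_i(s+1)$. If $i\in A(t,s)\setminus A(t,s-1)$, then $w_i(s)>\theta$ and $p(t,s)\le2^{t-s}$. Therefore
$$\phi_i(s+1)\le(P_s\phi(s))_i+2\cdot\one\{w_i(s)>\theta\}.$$
The terms of $\phi(s+1)$ with $A(t,s)=S$ equal $\pi_t(\theta)\one$. The others have $p(t,s)\le2^{t-s}$, so they add at most $2$ to each coordinate. Also $\pi_t(\theta)=0$ if $A(t,s)\ne S$ for all $s$. By monotone convergence, we can thus write
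$$\int_0^1\phi(s)\,d\theta=(\gamma_s+4)\one-h(s),\qquad 2\le h_i(s)\le4,\qquad 0=\gamma_0\le\gamma_s\uparrow\Gamma(w).$$
Integrating the inequality for $\phi$ gives the middle step of
\begin{align*}
(1-w_i(s))(P_sh(s))_i&\le(P_sh(s))_i-2w_i(s)\\
&\le h_i(s+1)-(\gamma_{s+1}-\gamma_s)\le e^{-(\gamma_{s+1}-\gamma_s)/4}h_i(s+1).
\end{align*}
As $h(0)=4\cdot\one$, induction yields $u(s)\le\frac14e^{-\gamma_s/4}h(s)\max_iu_i(0)\to0$.

(B) Let $\Pi(T,t)=P_{T-1}\cdots P_t$, with $\Pi(t,t)=I$. The support of a column of $\Pi(T,t)$ is nondecreasing in $T$. In a step where it does not grow, no edge joins it to its complement, so the least positive entry does not decrease. In each of the at most $n-1$ other steps, that entry drops by a factor of at most $n$. Hence
\begin{equation}\label{diag}
\Pi(T,t)_{ii}\ge\rho:=n^{1-n}.
\end{equation}
Given $a$, choose $T$ with $\sum_{a\le t<T}w_i(t)\ge1$ for all $i$. Let $z(a)=\one$ and $z_i(t+1)=(1-w_i(t))(P_tz(t))_i$. Then $f=\one-z\ge0$ satisfies $f_i(t+1)\ge(P_tf(t))_i+w_i(t)z_i(t+1)$. By \eqref{diag},
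$$f_i(T)\ge\rho\sum_{a\le t<T}w_i(t)z_i(t+1)\qquad\hbox{and}\qquad f_i(T)\ge\rho\max_{a\le t\le T}f_i(t).$$
If $z_i\ge1/2$ throughout $[a,T]$, the first bound gives $f_i(T)\ge\rho/2$. Otherwise the second does. So $\max_iu_i(T)\le(1-\rho/2)\max_iu_i(a)$. Since $\max_iu_i$ is nonincreasing, iteration finishes the proof.
\end{proof}

Unequal thresholds are handled by strict convexity: an individual with a distant neighbor cannot be among the farthest from the target at the next step.

\begin{lemma}\label{moving}
Let a group $S$ of size $n$ obey $x_i(t+1)=(1-w_i(t))\bar x_i^S(t)+w_i(t)y_i(t)$, where $y_i(t)\to g$ for all $i$. Suppose that $\Gamma(w)=\infty$, or that the social graph on $S$ is always undirected and $\sum_tw_i(t)=\infty$ for every $i$. Then $x_i(t)\to g$ for all $i\in S$.
\end{lemma}

\begin{proof}
Take $g=0$, $\epsilon=\min_{i\in S}\epsilon_i$ and $Z_t=\max_{i\in S}\norm{x_i(t)}$. The sequence $Z_t$ is bounded. Suppose that $M=\limsup_tZ_t>0$. Choose $c\in(0,M)$ with $c^2>M^2-\epsilon^2/(2n)$, and put $u_i(t)=(\norm{x_i(t)}-c)_+$. For large $t$ we have $\norm{y_i(t)}\le c$, so convexity gives
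\begin{equation}\label{trunc}
u_i(t+1)\le(1-w_i(t))(\norm{\bar x_i^S(t)}-c)_+\le\frac{1-w_i(t)}{|\N_i^S(t)|}\sum_{j\in\N_i^S(t)}u_j(t).
\end{equation}
In the first case, Lemma~\ref{scalar}(A) applies.

In the second case, let $P_t$ be the averaging matrix of the undirected graph of social edges in $S$ of length at most $\epsilon$. If all of $\N_i^S(t)$ is within $\epsilon$ of $x_i(t)$, the last term of \eqref{trunc} is $(1-w_i(t))(P_tu(t))_i$. If some $j\in\N_i^S(t)$ is farther away, the variance identity gives, for large $t$,
$$\norm{\bar x_i^S}^2\le Z_t^2-\frac{\norm{x_i-\bar x_i^S}^2+\norm{x_j-\bar x_i^S}^2}{n}\le Z_t^2-\frac{\epsilon^2}{2n}\le c^2,$$
so $u_i(t+1)=0$. Hence Lemma~\ref{scalar}(B) applies. In both cases $u(t)\to0$, which contradicts $c<M$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T1}]
Part (a) is Lemma~\ref{moving} with $y_i(t)=g$.

For (b), write $n=|L|$, $R=R_0$ and $\pi_t=\pi_t(0)$. Start all leaders at $g+v$, where $0<\norm v\le\min_i\epsilon_i$. Then $x_i(t)=g+z_i(t)v$ with $0<z_i(t)\le1$, so the profile equals the social graph. If some $w_i$ is eventually zero, isolating $i$ proves the claim. Otherwise the convergence of the series forces $n\ge2$. Let $\tau_i(s)$ be the last time $r<s$ with $w_i(r)>0$, or $-1$ if there is none. Give $i$ the social neighborhood
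$$N_i(s)=\{i\}\cup\{j:\tau_j(s)<\tau_i(s)\}.$$

\emph{A backward walk.} For $T>T_0$, let $X_T$ be a leader minimizing $\tau_i(T)$. For $s=T-1,\ldots,T_0$, draw $X_s$ uniformly from $N_{X_{s+1}}(s)$. The walk is \emph{killed} at the largest $t\in[T_0,T)$ with $w_{X_{t+1}}(t)>0$, if one exists. It is \emph{alive} at $s$ if it is not killed at any $t\ge s$. Let $\kappa_t$ be the probability of being killed at $t$, and let $\kappa=\sum_t\kappa_t$. Expanding \eqref{leader},
$$z_{X_T}(T)=\mathbb{E}\Big[z_{X_{T_0}}(T_0)\prod_{s=T_0}^{T-1}\alpha_{X_{s+1}}(s)\Big]\ge(1-\kappa)\min_iz_i(T_0).$$
It suffices to find $T_0$ such that $\kappa\le1/2$ for all $T$.

Put $\lambda_s=\tau_{X_s}(s)$. A walk alive at $s<T$ has $\lambda_s\le\lambda_{s+1}$, with equality only if $X_s=X_{s+1}$. A walk killed at $t$ therefore has $\lambda_s\ge t$ for $t<s\le T$. By the choice of $X_T$, this forces $e(t):=\min\{s\ge t:R(t,s)=0\}<T$.

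Let $t<s\le e(t)$, and condition on a history $X_T,\ldots,X_{s+1}$ that is alive at $s$ and has $\lambda_{s+1}\ge t$. The $R(t,s-1)\ge1$ leaders with $\tau_j(s)<t$ all lie in $N_{X_{s+1}}(s)\setminus\{X_{s+1}\}$. Consequently:
\begin{itemize}
\item[(i)] each value of $X_s$ has probability at most $1/(1+R(t,s-1))$;
\item[(ii)] the event $\lambda_s\ge t$ has probability at most $1-1/n$.
\end{itemize}
Choose an integer $K\ge2$ with $\sum_{a\ge1}n^a(1-1/n)^{Ka-1}\le1/2$. Call a walk killed at $t$ \emph{slow} if $s-t\ge K(s-\lambda_s)$ for some $s\in(t,e(t)]$.

\emph{Slow walks.} For $r\ge T_0$ and $a\ge1$, let $B(r,a)$ be the event that the walk is alive at $s=r+a\le T$ with $\lambda_s=r$. If it then stays put for $a-1$ steps, it is killed at $r$. So $\mathbb{P}(B(r,a))\le n^{a-1}\kappa_r$. Given $B(r,a)$, by (ii), the probability of being killed at some $t\le s-Ka$ with $e(t)\ge s$ is at most
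$$\sum_{t\le s-Ka}(1-1/n)^{s-t-1}\le n(1-1/n)^{Ka-1}.$$
Summing over $r$ and $a$, slow walks have total probability at most $\kappa/2$.

\emph{Other killed walks.} Fix $t$ and put $\ell=e(t)-t$, so that $\pi_t\le2^{-\ell}$. A walk killed at $t$ that is not slow satisfies $\lambda_s-t<(s-t)/\mu$ for all $s\in(t,e(t)]$, where $\mu=K/(K-1)$. Split these $s$ into the blocks $\mu^j\le s-t<\mu^{j+1}$, of which there are at most $1+K\ln(\ell+1)$. If $s'<s$ lie in one block, then $\lambda_s<s'$. If moreover $X_{s'}=X_s$, then $\lambda_{s'}=\lambda_s$, so the walk did not move in between. Within a block, the visits to each leader thus form an interval. The number of possible sequences $(X_{e(t)},\ldots,X_{t+1})$ is therefore at most
$$(\ell+1)^{2n(1+K\ln(\ell+1))}\le C2^{\eta\ell}\le C\pi_t^{-\eta},$$
where $C$ depends only on $n$ and $\eta$. By (i), each sequence contributes at most $\pi_t$ to $\kappa_t$.

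Altogether $\kappa\le\kappa/2+C\sum_{t\ge T_0}\pi_t^{1-\eta}$. Hence $\kappa\le1/2$ for all $T$ once $T_0$ is large.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T2}]
Sufficiency follows from Lemma~\ref{moving}. Conversely, if the series of leader $i$ converges and its degrees are positive, then $p=\prod_t\alpha_i(t)>0$. Start $i$ farther than $\max_j\epsilon_j/p$ from $g$, and all other leaders at $g$. Then $i$ never interacts with them and stays farther than $\max_j\epsilon_j$ from $g$.
\end{proof}

\section{The follower group model}

\begin{proof}[\bf Proof of Theorem~\ref{T3}]
Apply Lemma~\ref{moving} to $F$ with $w_i=\beta_i$. Take $y_i(t)=\sum_k\beta_i^k(t)\bar x_i^{L_k}(t)/\beta_i(t)$ if $\beta_i(t)>0$, and $y_i(t)=g$ otherwise.
\end{proof}

From now on $n=|F|$, and the common threshold is scaled to $1$. We use the truncated quadratic energy of \cite{rmf}, as \cite{li} does, and analyze it spectrally, following \cite{martinsson}. Non-summable degrees can feed an unlimited amount of energy into the system. We will show that only a small multiple of $1/n$ can be stored while the profile is constant, whereas changing the profile from a nearly stationary state costs more than this.

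Let $H$ be an undirected graph on $F$ with averaging matrix $P$ and neighborhood sizes $n_i$, counting $i$ itself. Sums over edges run over unordered pairs of distinct vertices. For $x\in(\mathbb{R}^d)^F$, put
$$|x|^2=\sum_i\norm{x_i}^2,\qquad |x|_H^2=\sum_in_i\norm{x_i}^2,\qquad \E_H(x)=\sum_{ij\in H}\norm{x_i-x_j}^2.$$
The matrix $P$ is self-adjoint for the inner product of $|\cdot|_H$. Moreover, $\E_H(x)=\langle x,(I-P)x\rangle_H$ and
\begin{equation}\label{signless}
\langle x,(I+P)x\rangle_H=2|x|^2+\sum_{ij\in H}\norm{x_i+x_j}^2\ge2|x|^2\ge\frac2n|x|_H^2.
\end{equation}
Every eigenvalue $\lambda\ne1$ of $P$ satisfies the standard bounds
\begin{equation}\label{spec}
-1+2/n\le\lambda\le1-n^{-3}.
\end{equation}
The lower bound follows from \eqref{signless}. For the upper bound, a scalar eigenvector $u$ has weighted mean zero on each component. A path from a vertex maximizing $|u_i|$ to a vertex of the opposite sign then gives $\E_H(u)\ge\max_iu_i^2/n\ge|u|_H^2/n^3$.

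Write $x=\sum_\lambda x^\lambda$ for the spectral decomposition, and let $x^+$ and $x^-$ be its parts with $\lambda\ge0$ and $\lambda<0$. Define the seminorm $q_H$ by
$$q_H(x)^2=\E_H(x)-\E_H(Px)=\sum_\lambda(1-\lambda)^2(1+\lambda)|x^\lambda|_H^2.$$

\begin{lemma}\label{static}
Let $n\ge2$. For all $x$ and $y$:
\begin{itemize}
\item[(i)] $|Px-x|\le q_H(x)$;
\item[(ii)] $\norm{x_i-x_j}\le nq_H(x)$ for every edge $ij$ of $H$;
\item[(iii)] $\E_H(x)-\E_H(x+y)\le2\sqrt n\,q_H(x)|y|+nq_H(x)^2/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $q=q_H(x)$. Applying \eqref{signless} to $Px-x$ gives (i). By the definition of $q$ and \eqref{spec},
$$|(I-P)x^+|_H\le q,\qquad \E_H(x^-)\le nq^2/2.$$

For a scalar vector $u$, the numbers $f_k=n_k(u-Pu)_k$ sum to zero. If $ij$ is an edge with $u_i>u_j$, their sum over $\{k:u_k\ge u_i\}$ is the total drop of $u$ along the edges leaving this set. Hence $u_i-u_j\le\frac12\sum_k|f_k|\le\frac n2|(I-P)u|_H$. Projecting $x^+$ onto the direction of $x_i^+-x_j^+$ gives $\norm{x_i^+-x_j^+}\le nq/2$. Also $\norm{x_i^--x_j^-}\le\sqrt{n/2}\,q\le nq/2$. This proves (ii).

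Finally,
$$\E_H(x+y)\ge\E_H(x^++y^+)\ge\E_H(x^+)-2q|y|_H.$$
Since $\E_H(x)=\E_H(x^+)+\E_H(x^-)$ and $|y|_H\le\sqrt n|y|$, (iii) follows.
\end{proof}

\begin{lemma}\label{forced}
Let $n\ge2$ and $x(t+1)=Px(t)+\xi(t)$ for $a\le t<b$, where $\norm{\xi_i(t)}\le\delta$ for all $i$. Then:
\begin{itemize}
\item[(i)] $\E_H(x(t+1))\le\E_H(x(t))-q_H(x(t))^2/2+n^3\delta^2$ for $a\le t<b$;
\item[(ii)] $\E_H(x(b))\le(1-n^{-3})^{b-a}\E_H(x(a))+2n^5\delta^2$;
\item[(iii)] $q_H(x(b))\le q_H(x(a))+10n^{3/2}\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $|\xi(t)|_H\le n\delta$. For $\lambda\ne1$, convexity gives
$$(1-\lambda)|\lambda x^\lambda+\xi^\lambda|_H^2\le|\lambda|(1-\lambda)|x^\lambda|_H^2+\frac{1-\lambda}{1-|\lambda|}|\xi^\lambda|_H^2.$$
The last fraction is $1$ for $\lambda\ge0$ and at most $n$ for $\lambda<0$. Summing over $\lambda$ and using $1-|\lambda|\ge(1-\lambda^2)/2$ proves (i). Summing over each sign separately gives
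\begin{align*}
\E_H(x^+(t+1))&\le(1-n^{-3})\E_H(x^+(t))+n^2\delta^2,\\
\E_H(x^-(t+1))&\le(1-2/n)\E_H(x^-(t))+n^3\delta^2,
\end{align*}
and (ii) follows by iteration.

For (iii), note that $q_H(Px)\le q_H(x)$ and $q_H(P^s\xi)\le(\sqrt2A_s+2B_s)n\delta$, where
$$A_s=\max_{0\le\lambda\le1-n^{-3}}\lambda^s(1-\lambda),\qquad B_s=\max_{0\le\mu\le1-2/n}\mu^s\sqrt{1-\mu}.$$
We always have $A_s\le1/(s+1)$, and $A_s=n^{-3}(1-n^{-3})^s$ for $s\ge n^3$. So $\sum_{s\ge0}A_s\le2+3\ln n\le4\sqrt n$. Likewise $B_s\le(2s+1)^{-1/2}$, and $B_s=\sqrt{2/n}(1-2/n)^s$ for $s\ge n$. So $\sum_{s\ge0}B_s\le\sqrt{2n}+\sqrt{n/2}$. Thus $\sum_s(\sqrt2A_s+2B_s)\le7\sqrt{2n}\le10\sqrt n$. Now apply the triangle inequality to $x(b)=P^{b-a}x(a)+\sum_{0\le s<b-a}P^s\xi(b-1-s)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T4}(a)]
The case $n=1$ is trivial, so let $n\ge2$. Let $H_t$ be the profile on $F$, $P_t$ its averaging matrix, and $x(t)$ the followers' opinions. Then
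$$x(t+1)=P_tx(t)+\xi(t),\qquad \xi_i(t)=\sum_k\beta_i^k(t)\big(\bar x_i^{L_k}(t)-\bar x_i^F(t)\big).$$
Each mean that occurs is within distance $1$ of $x_i(t)$, so $\norm{\xi_i(t)}\le2\beta_i(t)$. Choose $\delta>2\beta^*$ with $\sigma:=n^3\delta\le10^{-3}$. After a time shift, $\norm{\xi_i(t)}\le\delta$ at all times and the social graph on $F$ is a fixed graph $G$. Put
$$W_t=\sum_{ij\in G}\min\{\norm{x_i(t)-x_j(t)}^2,1\},\qquad q_t=q_{H_t}(x(t)).$$
For every subgraph $H$ of $G$, $W_t$ is at most $\E_H(x(t))$ plus the number of edges of $G$ outside $H$, with equality for $H=H_t$. So Lemmas~\ref{forced}(i) and~\ref{static}(i) give
\begin{equation}\label{step}
W_t-W_{t+1}\ge q_t^2/2-\sigma^2n^{-3},\qquad |x(t+1)-x(t)|\le q_t+\sigma n^{-5/2}.
\end{equation}
Call $t$ \emph{quiet} if $q_t\le2\sigma n^{-3/2}$. At any other time,
\begin{equation}\label{loud}
W_t-W_{t+1}\ge q_t^2/4>\sigma^2n^{-3}.
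\end{equation}
Since $W_t\ge0$, there are infinitely many quiet times. Suppose that the profile changes infinitely often. We show that each quiet time $a$ is followed by a quiet time $a'$ with
\begin{equation}\label{drop}
W_{a'}\le W_a-\frac1{100n}.
\end{equation}
Iterating \eqref{drop} will contradict $W_t\ge0$.

\emph{Before the change.} Let $b\ge a$ be the first time with $H_{b+1}\ne H_b$, and let $H=H_b$. By Lemma~\ref{forced},
\begin{equation}\label{stored}
W_b\le W_a+2\sigma^2/n,\qquad q_b\le12\sigma n^{-3/2}.
\end{equation}
By Lemma~\ref{static}(ii), all edges of $H$ are shorter than $1/2$ at time $b$. The other edges of $G$ are longer than $1$ at that time.

\emph{After the change.} Let $e$ be the first $t>b$ such that $H_t=H$ or $|x(t)-x(b)|>1/4$. By \eqref{step} and \eqref{stored}, $|x(b+1)-x(b)|\le13\sigma/n$, so $e\ge b+2$. For $b<t<e$, each distance is within $1/2$ of its value at time $b$. Hence $H_t$ strictly contains $H$, and its additional edges are longer than $1/2$. Lemma~\ref{static}(ii) gives $q_t>1/(2n)$. These times are therefore not quiet, so $e$ is finite, and
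$$\Sigma:=\sum_{b<t<e}q_t^2\ge\frac1{4n^2}.$$
From \eqref{step} and \eqref{loud} we obtain
\begin{equation}\label{cost}
W_b-W_e\ge\frac\Sigma4-\frac{\sigma^2}{n^3}\ge\frac\Sigma5,\qquad |x(e)-x(b)|\le2\sum_{b<t<e}q_t\le4n\Sigma.
\end{equation}
If $H_e=H$, then Lemma~\ref{static}(iii), \eqref{stored} and \eqref{cost} give
$$\frac\Sigma5\le\E_H(x(b))-\E_H(x(e))\le96\sigma\Sigma+\frac{72\sigma^2}{n^2}\le(96\sigma+288\sigma^2)\Sigma,$$
which is false for $\sigma\le10^{-3}$. So $|x(e)-x(b)|>1/4$, and \eqref{cost} gives $\Sigma>1/(16n)$. Therefore
$$W_e\le W_a+\frac{2\sigma^2}n-\frac1{80n}\le W_a-\frac1{100n}.$$
By \eqref{loud}, the first quiet time $a'\ge e$ satisfies \eqref{drop}. This contradiction shows that the profile is eventually a fixed graph $H$.

Lemma~\ref{forced}(ii) now gives $\limsup_t\E_H(x(t))\le2n^5\delta^2$. By the Cauchy-Schwarz inequality along a path, the squared opinion diameter of a component is at most $n\E_H(x(t))$. Letting $\delta\downarrow2\beta^*$ bounds the upper limit of the diameter by $2\sqrt2n^3\beta^*\le3n^3\beta^*$.
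\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T4}(b)]
Fix a component $C$ of the final profile, with averaging matrix $P$. Let $K$ be the set of $k$ with $\sum_t\sum_{i\in C}\beta_i^k(t)=\infty$. These groups are persistent. Put $w_i(t)=\sum_{k\in K}\beta_i^k(t)$. For $i\in C$ and large $t$,
$$x_i(t+1)=(1-w_i(t))(Px(t))_i+\sum_{k\in K}\beta_i^k(t)\bar x_i^{L_k}(t)+\zeta_i(t),$$
where $r_t=\max_{i\in C}\norm{\zeta_i(t)}$ is summable. All entries of $P^n$ are at least $n^{-n}$, so $P^t$ converges to a matrix with equal rows. If $K$ is empty, dominated convergence shows that the opinions in $C$ have a common limit.

Otherwise fix $k\in K$ and put $\rho=3n^3\beta^*$. Take any $\eta>0$ so small that distinct persistent targets are more than $2+\rho+4\eta$ apart. Choose a time $t_1$, after the profile has become constant, with the following properties:
\begin{itemize}
\item $\beta_i^k(t_1)>0$ for some $i\in C$;
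\item $C$ has opinion diameter at most $\rho+\eta$ at time $t_1$;
\item from $t_1$ on, the leaders of persistent groups are within $\eta$ of their targets;
\item $s_t:=\sum_{t_1\le u<t}r_u\le\eta$ for all $t\ge t_1$.
\end{itemize}
We claim that all opinions in $C$ are within $1+\rho+2\eta+s_t$ of $g_k$ at each time $t\ge t_1$. This holds at $t_1$. If it holds at $t$, then every leader of a persistent group with another target is more than $1$ away from all of $C$. The update then preserves the bound, by convexity. This proves the claim, and also shows that all groups in $K$ have target $g_k$.

It follows that $u_i(t)=(\norm{x_i(t)-g_k}-\eta-s_t)_+$ satisfies $u_i(t+1)\le(1-w_i(t))(Pu(t))_i$ for $t\ge t_1$. So $\max_iu_i$ is nonincreasing, and
$$\max_iu_i(t+n+1)\le\Big(1-n^{-n}\sum_{i\in C}w_i(t)\Big)\max_iu_i(t).$$
The series $\sum_t\sum_iw_i(t)$ diverges along some residue class modulo $n+1$, so $u(t)\to0$. Thus $\limsup_t\norm{x_i(t)-g_k}\le2\eta$ for all $i\in C$, and $\eta$ can be arbitrarily small.
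\end{proof}

The counterexample uses a barbell, the standard example of a slowly mixing graph. A related configuration gives the lower bound on freezing times in \cite{wh}.

\begin{proof}[\bf Proof of Theorem~\ref{T5}]
Let $k=\lfloor(n-1)/4\rfloor$, so that $k\ge2$ and $k\ge n/6$. Take a path of followers $-k,\ldots,k$ and two cliques $Q_\pm$ of $k$ further followers each. Join every member of $Q_\pm$ to the vertex $\pm k$ and to the leader at $\pm3/2$. Any remaining followers are isolated. The clique members give their leader the degree
$$\beta(t)=\frac{\theta_t}{k^2(k+1)}\le\frac{432}{n^3},$$
where $\theta_t$ alternates between $1$ and $2$. All other follower degrees are zero.

Consider states in which vertex $\pm j$ has opinion $\pm y_j$, with $y_0=0$, and the members of $Q_\pm$ have opinion $\pm z$. Put $\bar z=(y_k+kz)/(k+1)$. While all social edges have length at most $1$, this form is preserved and the update is
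\begin{gather*}
y_j'=\frac{y_{j-1}+y_j+y_{j+1}}3\quad(0<j<k),\qquad y_k'=\frac{y_{k-1}+y_k+kz}{k+2},\\
z'=\bar z+\beta(t)(3/2-\bar z).
\end{gather*}
This map is nondecreasing in every coordinate. Let $Y(s)$ be the state with $y_j=js$ and $z=ks+s/k$. At $Y(s)$ we have $y_j'=y_j$ for all $j$, and
$$\bar z=ks+\frac s{k+1},\qquad z'-z=\frac{\theta_t(3/2-\bar z)-ks}{k^2(k+1)}.$$
For $s=1/(2k)$ we have $\bar z\le1$, so $z'\ge z$. For $s=1/k$ we have $\bar z\ge1$, so $z'\le z$. Hence the map preserves the box between $Y(1/(2k))$ and $Y(1/k)$. In this box $y_j\in[0,1]$, $y_k\ge1/2$ and $z\in[1/2,5/4]$, so all social edges do have length at most $1$.

Start in the box. If the opinions converged, so would
$$\beta(t)=\frac{z(t+1)-\bar z(t)}{3/2-\bar z(t)},$$
because the denominator is at least $1/4$. But $\beta(t)$ alternates between two values.
\end{proof}

For constant degrees on the line, a constant profile lets us absorb the leaders into the energy. The last step below adapts the argument with finitely many anchors in \cite{cw}.

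\begin{proof}[\bf Proof of Theorem~\ref{T6}]
All opinions stay in the convex hull of the initial opinions and the targets. By \eqref{leader}, the largest distance $\eta_t$ from a leader to its target decays geometrically. By Theorem~\ref{T4}(a), we may assume that the social graph and the profile on $F$ are constant. Fix a component $H$ of this profile, with averaging matrix $P$ and opinions $x(t)$.

For $i\in H$, let $J_i$ be the set of $k$ such that $b_i^k>0$ and $i$ has a social neighbor in $L_k$. For $K\subset J_i$, put
$$b_i(K)=\sum_{k\in K}b_i^k,\qquad h_{i,K}(y)=\frac{\sum_{k\in K}b_i^k(y-g_k)}{1-b_i(K)}.$$
Let $K_i(t)=\{k\in J_i:\N_i^{L_k}(t)\ne\emptyset\}$ and $v=x(t+1)-x(t)$. With $x=x(t)$ and $K_i=K_i(t)$, equation \eqref{follower} becomes
\begin{equation}\label{grad}
v_i=-(1-b_i(K_i))\big[(x-Px)_i+h_{i,K_i}(x_i)\big]+O(\eta_t).
\end{equation}
Here and below, implied constants do not depend on $t$.

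\emph{A potential for each follower.} Call $K\subset J_i$ \emph{admissible} at $y$ if it contains every $k\in J_i$ with $|y-g_k|<1$ and no $k$ with $|y-g_k|>1$. Outside the finite set $B=\{g_k\pm1:1\le k\le m\}$, exactly one $K$ is admissible. It defines a bounded piecewise affine function $h_i(y)=h_{i,K}(y)$ with slopes in $[0,1/n]$. Let $V_i$ be a primitive of $h_i$.

If $K$ is admissible at $y$, then $|h_{i,K}(y)|<1$. For $k\in J_i\setminus K$,
$$h_{i,K\cup\{k\}}(y)-h_{i,K}(y)=\frac{b_i^k\,(y-g_k+h_{i,K}(y))}{1-b_i(K)-b_i^k}.$$
So adding an index with $y-g_k=1$ raises the value, and adding one with $y-g_k=-1$ lowers it. Hence $h_i(y+)\le h_{i,K}(y)\le h_i(y-)$ for every admissible $K$. It follows that $V_i(y)-y^2/(2n)$ is concave, and that for such $K$ and all $y'$,
\begin{equation}\label{semi}
V_i(y')\le V_i(y)+h_{i,K}(y)(y'-y)+(y'-y)^2/(2n).
\end{equation}

\emph{The steps tend to zero.} We have $|x_i(t)-g_k|\le1+\eta_t$ for $k\in K_i(t)$, and $|x_i(t)-g_k|>1-\eta_t$ for $k\in J_i\setminus K_i(t)$. So for large $t$, the set $K_i(t)$ is admissible at a point within $\eta_t$ of $x_i(t)$: take the point of $B$ within that distance if there is one, and $x_i(t)$ otherwise. Since $V_i$ is Lipschitz, \eqref{semi} holds with $y=x_i(t)$, $y'=x_i(t+1)$ and $K=K_i(t)$, up to an error $O(\eta_t)$.

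Put $U(x)=\E_H(x)/2+\sum_{i\in H}n_iV_i(x_i)$. By \eqref{signless}, $\E_H(v)/2\le(1-1/n)|v|_H^2$. Together with \eqref{grad}, this gives
\begin{align*}
U(x+v)-U(x)&\le\sum_in_i\big[(x-Px)_i+h_{i,K_i}(x_i)\big]v_i+\frac{\E_H(v)}2+\frac{|v|_H^2}{2n}+O(\eta_t)\\
&\le-\frac{|v|_H^2}{2n}+O(\eta_t).
\end{align*}
Since $U(x(t))$ is bounded and $\eta_t$ is summable, $x(t+1)-x(t)\to0$. The set $\Omega$ of limit points of the bounded sequence $x(t)$ is therefore connected.

\emph{There is only one limit point.} Let $x\in\Omega$, and pass to a subsequence converging to $x$ on which all $K_i(t)$ are constant. These sets $K_i$ are admissible at $x_i$, and
$$x_i=(1-b_i(K_i))(Px)_i+\sum_{k\in K_i}b_i^kg_k,\qquad i\in H.$$
If some $K_i$ is nonempty, the matrix of this system is irreducible and substochastic with a row sum below $1$, so the solution is unique. This accounts for finitely many points of $\Omega$. Every other point has all $K_i$ empty, so it equals $c\one$ with $|c-g_k|\ge1$ for all $k\in\bigcup_iJ_i$.

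If $\Omega$ were not a single point, it would be infinite. It would then contain such a point $c\one$ with all these inequalities strict. At some late time, all opinions in $H$ would lie in a short interval around $c$ in which every $K_i(t)$ is empty from then on. They would stay in that interval and obey $x(t+1)=Px(t)$, hence converge. This is a contradiction, so $\Omega$ is a single point.
\end{proof}

\end{document}
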